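\documentclass[preprint,12pt]{elsarticle}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\T}{\mathbb{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\DeclareMathOperator{\capa}{cap}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\begin{frontmatter}

\title{The sharp asymptotic inertia of symmetrized Toeplitz sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Reversing the rows of the Toeplitz matrix generated by an integrable function $f$ with real Fourier coefficients gives a real symmetric matrix. Hon, Mursaleen, and Serra-Capizzano proved that its numbers $n^+$ and $n^-$ of positive and negative eigenvalues differ by $o(n)$ if $f\neq0$ almost everywhere. We find the optimal form of this theorem for an arbitrary set $E=\{f\neq 0\}$ of positive measure. Let $\gamma(E)$ be the mass given to $E$ by the absolutely continuous part of the equilibrium measure of the essential closure of $E$. We prove that $|n^+-n^-|\le(1-\gamma(E))n+o(n)$, and that for no $E$ can the constant or the remainder be improved within the class of integrable symbols. Hence $n^+-n^-=o(n)$ for all symbols with a given set $E$ if and only if $\gamma(E)=1$. This condition holds for every finite union of arcs, however short. Without any hypothesis on the zero set, the balance can fail even for infinitely differentiable symbols.
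\end{abstract}

\begin{keyword}
Toeplitz matrices \sep Hankel matrices \sep inertia \sep equilibrium measure \sep Christoffel functions
\MSC[] 15B05 \sep 15A18 \sep 31A15 \sep 65F08
\end{keyword}

\end{frontmatter}

\section{Introduction}

Much of the asymptotic spectral behaviour of the Toeplitz matrices $T_n[f]$ can be read off from the generating function $f$. Szeg\H{o} \cite{GS} identified $f$ as the limiting eigenvalue distribution when $f$ is real and bounded. Avram and Parter \cite{Avram,Parter} obtained the counterpart for singular values, and both results are now known for $f\in L^1$ through the work of Tyrtyshnikov and Zamarashkin \cite{TZ} and Tilli \cite{Tilli}.

When $T_n[f]$ is real, the product $Y_nT_n[f]$ with the anti-identity matrix $Y_n$ is a symmetric Hankel matrix. Pestana and Wathen \cite{PW} used this to solve nonsymmetric Toeplitz systems by MINRES. Write $n^+$ and $n^-$ for the numbers of positive and negative eigenvalues of $Y_nT_n[f]$. Hon, Mursaleen, and Serra-Capizzano \cite[Theorem 4.1]{HMS} proved that
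\begin{equation}\label{eq:balance}
|n^+-n^-|=o(n)
\end{equation}
if $f$ is sparsely vanishing, that is, nonzero almost everywhere. For nonzero trigonometric polynomials they obtained $O(1)$. Ferrari et al.\ \cite{FFHMS} and Mazza and Pestana \cite{MP} then showed that the eigenvalues are distributed as $\pm|f|$ for every $f\in L^1$ with real Fourier coefficients. If $E=\{f\ne0\}$ and $m$ is normalized Lebesgue measure on the unit circle, this gives
\begin{equation}\label{eq:known}
|n^+-n^-|\le(1-m(E))\,n+o(n),
\end{equation}
which is the best estimate for general symbols known to us. Later work treats multilevel matrices \cite{MP2}, the preconditioner $T_n[|f|]$ for bounded symbols that stay away from zero \cite{Pestana}, and the localization of eigenvalues, with an alternating sign rule for real even symbols \cite{BEGMSV}.

If $m(E)<1$, about $(1-m(E))n$ eigenvalues are close to zero, and the distribution says nothing about their signs. We determine how unbalanced these signs can be. Suppose $m(E)>0$, let $K$ be the essential closure of $E$, and let $\rho_K$ be the density of the absolutely continuous part of the equilibrium measure of $K$. Theorem \ref{thm:main} states that
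\[
|n^+-n^-|\le(1-\gamma(E))\,n+o(n),\qquad \gamma(E)=\int_E\rho_K\,dm .
\]
It also states that, for every $E$, a generic integrable symbol with $\{f\neq0\}=E$ attains the constant $1-\gamma(E)$ with both signs, and that no fixed rate can replace the term $o(n)$. The estimate is strictly stronger than \eqref{eq:known} whenever $K$ is not the whole circle. Moreover, $\gamma(E)=1$ is the weakest condition on the zero set alone that implies \eqref{eq:balance}. Thus $f$ may vanish on an arc covering almost all of the circle without disturbing \eqref{eq:balance}, whereas a nowhere dense set of zeros of small positive measure can destroy it. As complements, we show that $n^+-n^-=O(1)$ for any zero set if the phase of $f$ is piecewise continuous and Lipschitz on each side of its jumps, and that some $C^\infty$ symbols violate \eqref{eq:balance}.

Approximating classes of sequences allow perturbations of small norm, so they cannot detect the signs of small eigenvalues. We use potential theory instead. The upper bound rests on the estimate for Christoffel functions due to M\'at\'e and Nevai \cite{MN}, Totik \cite{Totik}, and Simon \cite{Simon}. It has an analogue in the sharp local bounds of Totik and Ullman \cite{TU} for zeros of orthogonal polynomials. The sharpness proof uses Gaussian quadrature with a varying weight, an idea taken from the rational approximation of Markov functions \cite{GL,StT}.

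\section{Preliminaries on Toeplitz matrices}

We regard symbols as functions of $z=e^{\ii\theta}$ on the unit circle $\T$. We write $dm=d\theta/2\pi$, $\T_+=\{z\in\T:\im z>0\}$, and $\|u\|_L=\max_L|u|$ for a compact set $L$. For $f\in L^1=L^1(\T,m)$,
\[
T_n[f]=(a_{j-k})_{j,k=0}^{n-1},\qquad a_k=\int f(z)z^{-k}\,dm(z).
\]
The $a_k$ are real if and only if $f(\bar z)=\overline{f(z)}$ a.e. In that case we put $n^\pm(f)=n^\pm(Y_nT_n[f])$, where $n^+(A)$ and $n^-(A)$ count the positive and negative eigenvalues of a real symmetric matrix $A$.

Let $\PP_n$ be the space of complex polynomials of degree less than $n$, and let $\LL_n$ be the span of $z^k$, $|k|<n$. To $x\in\C^n$ we attach $p_x(z)=\sum_{k=0}^{n-1}x_kz^k$. For all $f\in L^1$,
\begin{equation}\label{eq:form1}
y^*T_n[f]x=\int f\,p_x\overline{p_y}\,dm,\qquad p_{Y_nx}(z)=z^{n-1}p_x(1/z).
\end{equation}
In particular,
\begin{equation}\label{eq:form2}
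x^TY_nT_n[f]x=\int f(z)\,z^{-(n-1)}p_x(z)^2\,dm(z),\qquad x\in\R^n .
\end{equation}

\begin{definition}
A Borel set $E\subset\T$ is \emph{admissible} if $m(E)>0$ and $E$ is invariant under complex conjugation. Its \emph{essential closure} $K$ is the support of the measure $m|_E$. We denote by $X_E$ the real Banach space of all $f\in L^1$ that have real Fourier coefficients and vanish a.e.\ outside $E$.
\end{definition}

If $f\in L^1$ has real Fourier coefficients and is not a.e.\ zero, then $\{f\ne0\}$ is admissible. Here and below, equalities involving such sets are understood up to null sets.

The next lemma is a form of the classical count of squares in a Hankel form of finite rank; see \cite[Chapter XV]{Gantmacher}.

\begin{lemma}\label{lem:squares}
Let $A\in\R^{n\times n}$ be symmetric. Suppose that, for some $b_j,z_j\in\C$ and $s>0$,
\[
x^TAx=\re\sum_{j=1}^N b_j\,p_x(z_j)^2+s\int_0^1p_x(t)^2\,dt,\qquad x\in\R^n .
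\]
Then $n^+(A)\ge n-N$.
\end{lemma}

\begin{proof}
Write $b_j=\kappa_j^2$. The $N$ real linear conditions $\im(\kappa_jp_x(z_j))=0$ define a subspace of $\R^n$ on which the form is positive definite.
\end{proof}

\begin{lemma}\label{lem:represent}
Let $E$ be admissible with essential closure $K$, and let $\epsilon>0$. Let $\ell$ be a linear functional on $\LL_n$ with $|\ell(u)|\le\epsilon\|u\|_K$. Then there is $v\in L^1$, vanishing outside $E$, such that $\|v\|_1\le2\epsilon$ and $\ell(u)=\int uv\,dm$ for all $u\in\LL_n$.
\end{lemma}

\begin{proof}
The functionals represented by such $v$ form a convex subset of a finite-dimensional space. If $\ell$ lay outside it, separation would give $u\neq0$ with $\re\ell(u)\ge2\epsilon\|u\|_{L^\infty(E)}$. Since $\|u\|_{L^\infty(E)}=\|u\|_K>0$, this contradicts the hypothesis.
\end{proof}

\section{Preliminaries on potential theory}

Let $L\subset\T$ be compact with $m(L)>0$. We write $\capa L>0$ for its logarithmic capacity, $\omega_L$ for its equilibrium measure, and $\rho_L$ for the density with respect to $m$ of the absolutely continuous part of $\omega_L$. The Green function is
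\[
g_L(z)=\int\log|z-t|\,d\omega_L(t)-\log\capa L,\qquad z\in\C.
\]
Because $L\subset\T$, we have $g_L(z)=g_L(1/\bar z)+\log|z|$ for $z\ne0$. We use the following standard facts \cite{Ransford,SaT}.

\begin{enumerate}
\item[(P1)] The measure $\omega_L$ has no atoms, $g_L\ge0$ on $\C$, and $g_L=0$ $m$-a.e.\ on $L$. If $L\ne\T$, then $g_L>0$ on $\C\setminus L$.
\item[(P2)] If $L'\subset L$ is compact and $m(L')>0$, then $\omega_{L'}\ge\omega_L|_{L'}$.
\item[(P3)] If compact sets $L_j\subset\T$ decrease to $L$, then $\capa L_j\to\capa L$ and $\omega_{L_j}\to\omega_L$ weakly. Hence $g_{L_j}\to g_L$ on $\C\setminus L$.
\item[(P4)] (Bernstein--Walsh) A polynomial $p$ of degree at most $d$ satisfies $|p|\le\|p\|_Le^{dg_L}$ on $\C$.
\item[(P5)] The Fekete polynomial $\Phi_M$ of $L$ is monic of degree $M$, and its zeros lie in $L$. As $M\to\infty$, $\|\Phi_M\|_L^{1/M}\to\capa L$, and the normalized zero counting measures tend weakly to $\omega_L$. Hence $M^{-1}\log(|\Phi_M|/\|\Phi_M\|_L)\to g_L$ locally uniformly on $\C\setminus L$.
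\end{enumerate}

\begin{definition}
For an admissible set $E$ with essential closure $K$, we define $\gamma(E)=\int_E\rho_K\,dm$.
\end{definition}

Clearly $\gamma(E)\le1$, with equality exactly when $\omega_K$ is absolutely continuous with respect to $m|_E$. By symmetry, $\int_{E\cap\T_+}\rho_K\,dm=\gamma(E)/2$.

Identities of the following kind are familiar for slit domains. We include a proof for completeness.

\begin{lemma}\label{lem:density}
Let $K\subset\T$ be compact with $m(K)>0$. For a.e.\ $\zeta\in K$,
\begin{equation}\label{eq:density}
\rho_K(\zeta)=1+4\int_{\T\setminus K}\frac{g_K(t)}{|\zeta-t|^2}\,dm(t).
\end{equation}
In particular $\gamma(E)\ge m(E)$ for every admissible $E$, and the inequality is strict unless the essential closure of $E$ is $\T$.
\end{lemma}

\begin{proof}
Let $P[\cdot]$ denote the Poisson integral. For $|t|=1$, the function $\log|z-t|$ is the Poisson integral in $|z|<1$ of its boundary values. By Fubini's theorem, the same holds for $g_K$. Differentiating the definition of $g_K$ gives
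\[
2r\,\partial_rg_K(r\zeta)=1-P[\omega_K](r\zeta),\qquad 0<r<1.
\]
By Fatou's theorem and (P1), for a.e.\ $\zeta\in K$ we have $g_K(r\zeta)\to0$ and $P[\omega_K](r\zeta)\to\rho_K(\zeta)<\infty$ as $r\uparrow1$. At such a point $g_K(r\zeta)/(1-r)\to(\rho_K(\zeta)-1)/2$. On the other hand,
\[
\frac{g_K(r\zeta)}{1-r}=\frac{1+r}{r}\int_{\T\setminus K}\frac{g_K(t)\,dm(t)}{(1-r)^2/r+|\zeta-t|^2}.
\]
Monotone convergence gives \eqref{eq:density}. The last assertion follows from (P1).
\end{proof}

Let $\mu$ be a finite positive measure on $\T$ with infinite support, and let $q_1,\dots,q_n$ be any orthonormal basis of $\PP_n$ in $L^2(\mu)$. The Christoffel function is
\[
\lambda_n(\mu,z)=\min\Big\{\int|p|^2d\mu:\ p\in\PP_n,\ p(z)=1\Big\}=\Big(\sum_{j=1}^n|q_j(z)|^2\Big)^{-1}.
\]

\begin{theorem}[{\cite[Theorem 8.1]{Simon}}]\label{thm:simon}
Let $L\subset\T$ be closed, let $I\subset L$ be an open arc, and let $d\mu=w\,dm$ be supported in $L$. Then $\limsup_n n\lambda_n(\mu,z)\le w(z)/\rho_L(z)$ for a.e.\ $z\in I$.
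\end{theorem}

We need this bound for sets that may contain no arc. Let $d\mu=w\,dm$ be supported in a compact set $K$ with $m(K)>0$, and put $K_j=\{z\in\T:\dist(z,K)\le1/j\}$. Each $K_j$ is a finite union of arcs, so Theorem \ref{thm:simon} applies to it. By \eqref{eq:density}, (P3), and Fatou's lemma, $\liminf_j\rho_{K_j}\ge\rho_K$ a.e.\ on $K$. Therefore
\begin{equation}\label{eq:MN}
\limsup_{n\to\infty}n\lambda_n(\mu,z)\le w(z)/\rho_K(z)\qquad\text{for a.e. }z\in K .
\end{equation}

The two remaining lemmas are the tools for the two parts of the main theorem. The first counts the polynomials that are concentrated on a given measurable set.

\begin{lemma}\label{lem:concentration}
Let $E$ be admissible with essential closure $K$, and let $d\mu=w\,dm$ be a finite positive measure with $\{w>0\}=E$. Let $F\subset E$ be a Borel set and $\epsilon>0$. There are subspaces $W_n\subset\PP_n$ such that
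\[
\liminf_{n\to\infty}\frac{\dim W_n}{n}\ge\int_F\rho_K\,dm
\]
and $\|\one_{\T\setminus F}\,p\|_{L^2(\mu)}\le\epsilon\|\one_Fp\|_{L^2(\mu)}$ for all $p\in W_n$.
\end{lemma}

\begin{proof}
Choose a basis $p_1,\dots,p_n$ of $\PP_n$ that is orthonormal in $L^2(\mu)$ and orthogonal in $L^2(\mu|_F)$. Put $x_j=\int_F|p_j|^2d\mu\in[0,1]$, and let $W_n$ be spanned by those $p_j$ for which $1-x_j\le\epsilon^2x_j$. The norm inequality then holds on $W_n$.

Fix $t>1$ and let $\mu_t=\mu|_F+t\,\mu|_{\T\setminus F}$. The polynomials $p_j/\sqrt{x_j+t(1-x_j)}$ are orthonormal in $L^2(\mu_t)$. Hence
\[
\int_F\frac{w(z)\,dm(z)}{\lambda_n(\mu_t,z)}=\sum_{j=1}^n\frac{x_j}{x_j+t(1-x_j)}\le\dim W_n+\frac{n}{t\epsilon^2}.
\]
The measure $\mu_t$ is supported in $K$, and its density on $F$ is $w$. By \eqref{eq:MN} and Fatou's lemma,
\[
\liminf_{n\to\infty}\frac{\dim W_n}n\ge\int_F\rho_K\,dm-\frac1{t\epsilon^2}.
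\]
The spaces $W_n$ do not depend on $t$, so we may let $t\to\infty$.
\end{proof}

The second lemma provides a quadrature rule with few nodes. Its error is measured by the maximum of the integrand on $K$ only.

\begin{lemma}\label{lem:quadrature}
Let $K\subset\T$ be compact, $U\subset\T_+$ an open arc, $F\subset K\cap U$ a compact set with $m(F)>0$, and $\delta>0$. There is $c>0$ with the following property. For all large $n$, some measure $\tau_n$ supported on at most $(\omega_K(U)+\delta)n$ points of $U$ satisfies
\[
\Big|\int_Fu\,dm-\int u\,d\tau_n\Big|\le e^{-cn}\|u\|_K,\qquad u\in\LL_n .
\]
\end{lemma}

\begin{proof}
Let $L=F\cup(K\setminus U)$, a proper compact subset of $\T$. By (P2),
\[
\omega_L(F)=1-\omega_L(K\setminus U)\le1-\omega_K(K\setminus U)=\omega_K(U).
\]
Put $M=\lceil(1+\delta/2)n\rceil$, and let $\Phi_M$ be the Fekete polynomial of $L$. We split its zeros $\xi$ into two groups and set
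\[
\alpha(z)=\prod_{\xi\in F}(z-\xi)(z^{-1}-\bar\xi),\qquad
\beta(z)=\prod_{\xi\in K\setminus U}(z-\xi)(z^{-1}-\bar\xi).
\]
Then $\alpha\ge0$ on $\T$, $\beta>0$ on $U$, and $|\alpha(z)\beta(z)|=|z|^{-M}|\Phi_M(z)|^2$ for $z\ne0$. Let $N-1$ be the number of zeros in $F$, so that $\alpha\in\LL_N$. The set $F$ is both open and closed in $L$, so (P5) gives $N/M\to\omega_L(F)$. Thus $N\le(\omega_K(U)+\delta)n$ for large $n$.

Let $I\subset U$ be a closed arc containing $F$, and let $d\sigma=\beta\,dm|_F$. There is a positive measure $\sigma'$ on $N$ points of $I$ such that
\begin{equation}\label{eq:gauss}
\int v\,d\sigma'=\int v\,d\sigma,\qquad v\in\LL_N .
\end{equation}
Indeed, in the variable $x=\tan(\theta/2)$, the elements of $\LL_N$ are the functions $R(x)/(1+x^2)^{N-1}$ with $\deg R\le2N-2$. We take the $N$-point Gauss rule for the measure $(1+x^2)^{1-N}d\sigma$. Its weights are positive and its nodes lie in the convex hull of the support. Multiplying the weights by $(1+x^2)^{N-1}$ gives $\sigma'$. We define $d\tau_n=\beta^{-1}d\sigma'$.

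Choose a closed arc $I'\subset U$ that contains $I$ in its interior. Let $\Gamma$ be the positively oriented boundary of the sector $\Delta=\{rz:\frac12\le r\le2,\ z\in I'\}$. This contour does not depend on $n$, and it is disjoint from $L\cup I$. For $\zeta\in\Gamma$, the function $z\mapsto(\alpha(\zeta)-\alpha(z))/(\zeta-z)$ belongs to $\LL_N$. So \eqref{eq:gauss} gives
\[
\int\frac{d(\sigma-\sigma')(z)}{\zeta-z}=\frac1{\alpha(\zeta)}\int\frac{\alpha(z)\,d(\sigma-\sigma')(z)}{\zeta-z}.
\]
For $u\in\LL_n$, the quotient $u/\beta$ is holomorphic near $\Delta$. By Cauchy's formula,
\begin{align*}
\int_Fu\,dm-\int u\,d\tau_n&=\int\frac u\beta\,d(\sigma-\sigma')\\
&=\frac1{2\pi\ii}\oint_\Gamma\frac{u(\zeta)}{\alpha(\zeta)\beta(\zeta)}\int\frac{\alpha(z)\,d(\sigma-\sigma')(z)}{\zeta-z}\,d\zeta .
\end{align*}
Using \eqref{eq:gauss} again, we have $\int\alpha\,d\sigma'=\int\alpha\,d\sigma=\int_F|\Phi_M|^2dm\le\|\Phi_M\|_L^2$. Since $\alpha$, $\sigma$, and $\sigma'$ are nonnegative, it follows that
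\begin{equation}\label{eq:error}
\Big|\int_Fu\,dm-\int u\,d\tau_n\Big|\le C\,\|\Phi_M\|_L^2\,\max_{\zeta\in\Gamma}\frac{|u(\zeta)|}{|\zeta|^{-M}|\Phi_M(\zeta)|^2},
\end{equation}
where $C$ depends only on $\Gamma$ and $I$.

Finally, let $G(\zeta)=2g_L(\zeta)-\log|\zeta|=g_L(\zeta)+g_L(1/\bar\zeta)$. By (P1), $c_0=\min_\Gamma G>0$. Applying (P4) to $z^{n-1}u$ and using (P5), we obtain, uniformly on $\Gamma$,
\[
|u(\zeta)|\le\|u\|_Le^{(n-1)G(\zeta)},\qquad |\zeta|^{-M}|\Phi_M(\zeta)|^2=\|\Phi_M\|_L^2\,e^{MG(\zeta)+o(n)} .
\]
As $L\subset K$, the right side of \eqref{eq:error} is at most $e^{-c_0\delta n/2+o(n)}\|u\|_K$. We may take $c=c_0\delta/4$.
\end{proof}

\section{Main results}

The first part of Theorem \ref{thm:main} bounds the inertia for every symbol, and the second shows that the bound is optimal for every set $E$. After the proof we derive the criterion for \eqref{eq:balance} and treat symbols with a regular phase.

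\begin{theorem}\label{thm:main}
Let $E\subset\T$ be admissible and let $\gamma=\gamma(E)$.
\begin{enumerate}
\item Suppose that $f\in L^1$ has real Fourier coefficients and $\{f\ne0\}=E$. For every $\epsilon\in(0,1)$, each of the intervals $[-1,-1+\epsilon]$ and $[1-\epsilon,1]$ contains at least $\gamma n/2-o(n)$ eigenvalues of $T_n[|f|]^{-1}Y_nT_n[f]$. Consequently,
\[
n^\pm(f)\ge\frac\gamma2\,n-o(n),\qquad |n^+(f)-n^-(f)|\le(1-\gamma)\,n+o(n).
\]
\item Let $\epsilon_n>0$ be any sequence tending to zero. There is a dense $G_\delta$ subset of $X_E$ whose elements $f$ satisfy $\{f\neq0\}=E$ and are such that each of the inequalities
\[
n^+(f)\ge\Big(1-\frac\gamma2+\epsilon_n\Big)n,\qquad n^-(f)\ge\Big(1-\frac\gamma2+\epsilon_n\Big)n
\]
holds for infinitely many $n$. In particular, for these $f$ we have $|n^+(f)-n^-(f)|\ge(1-\gamma+2\epsilon_n)n$ infinitely often, and
\[
\limsup_{n\to\infty}\frac{n^+(f)-n^-(f)}n=1-\gamma=-\liminf_{n\to\infty}\frac{n^+(f)-n^-(f)}n .
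\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $K$ be the essential closure of $E$.

\medskip\noindent\textbf{Proof of the first part}

We work in $L^2(\mu)$, where $d\mu=|f|\,dm$, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Let $\phi=f/|f|$ on $E$, and define
\[
(Jh)(z)=z^{n-1}h(\bar z),\qquad Sh=J(\phi h).
\]
The measure $\mu$ is invariant under conjugation, and $\phi(\bar z)\phi(z)=1$ a.e.\ on $E$. Hence $J$ and $S$ are unitary involutions, and so they are self-adjoint. Also $J\PP_n=\PP_n$. By \eqref{eq:form1},
\begin{equation}\label{eq:pencil}
x^*T_n[|f|]x=\|p_x\|^2,\qquad x^*Y_nT_n[f]x=\langle Sp_x,p_x\rangle,\qquad x\in\C^n .
\end{equation}
Thus $T_n[|f|]$ is positive definite, and the eigenvalues of $T_n[|f|]^{-1}Y_nT_n[f]$ lie in $[-1,1]$. We shall construct large subspaces of $\PP_n$ consisting of approximate eigenvectors of $S$.

Fix $0<\eta\le1/8$. Partition $E\cap\T_+$ into Borel sets $F_1,\dots,F_k$ such that $|\phi-c_l|\le\eta$ a.e.\ on $F_l$, for some constants $c_l\in\T$. Lemma \ref{lem:concentration} gives subspaces $W_{l,n}\subset\PP_n$ with
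\[
\sum_{l=1}^k\dim W_{l,n}\ge\frac\gamma2\,n-o(n),\qquad \|p-\one_{F_l}p\|\le\frac\eta{\sqrt k}\,\|\one_{F_l}p\|\quad(p\in W_{l,n}).
\]
Given $p_l\in W_{l,n}$, put $h=\sum_l\one_{F_l}p_l$, so that $\|h\|^2=\sum_l\|\one_{F_l}p_l\|^2$. The triangle and Cauchy--Schwarz inequalities give
\[
\Big\|\sum_lp_l-h\Big\|\le\eta\|h\|,\qquad
\Big\|\sum_lc_lp_l-\phi h\Big\|\le\eta\|h\|+\Big\|\sum_l(c_l-\phi)\one_{F_l}p_l\Big\|\le2\eta\|h\|.
\]
Fix a sign and set
\[
u=\sum_lp_l\pm J\sum_lc_lp_l\in\PP_n,\qquad v=h\pm Sh .
\]
Then $Sv=\pm v$ and $\|u-v\|\le3\eta\|h\|$. The function $h$ vanishes outside $\T_+$, while $Sh$ vanishes on $\T_+$. Therefore $\|v\|=\sqrt2\|h\|$ and
\[
\|u\|\ge(\sqrt2-3\eta)\|h\|\ge\|h\| .
\]
If $u=0$, then $h=0$, and hence every $p_l$ is zero. So the linear map $(p_1,\dots,p_k)\mapsto u$ is injective, and its range has dimension at least $\gamma n/2-o(n)$. On this range,
\[
2\|u\|^2\mp2\langle Su,u\rangle=\|(S\mp I)u\|^2=\|(S\mp I)(u-v)\|^2\le36\eta^2\|u\|^2,
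\]
that is, $\pm\langle Su,u\rangle\ge(1-18\eta^2)\|u\|^2$.

Choose $\eta$ with $18\eta^2\le\epsilon$. The assertion about the two intervals follows from \eqref{eq:pencil} and the Courant--Fischer theorem. Sylvester's law of inertia then gives $n^\pm(f)\ge\gamma n/2-o(n)$. The bound for the difference follows because $n^+(f)+n^-(f)\le n$.

\medskip\noindent\textbf{Proof of the second part}

We first prove the following approximation statement.

\smallskip
\noindent\emph{Claim. Given $f\in X_E$ and $\eta>0$, there is $\delta>0$ such that, for all large $n$, some $f_n\in X_E$ satisfies $\|f_n-f\|_1<\eta$ and $n^+(f_n)\ge(1-\gamma/2+\delta)n$.}
\smallskip

For $v\in L^1$ put $v^\sharp(z)=v(z)+\overline{v(\bar z)}$. Then $T_n[v^\sharp]=2\re T_n[v]$ entrywise, and $\|v^\sharp\|_1\le2\|v\|_1$. If $v$ vanishes outside $E$, then $v^\sharp\in X_E$. Moreover, $f=(\one_{\T_+}f)^\sharp$.

Let $E_0\subset E\cap K\cap\T_+$ be a Borel set of full Lebesgue measure in $E\cap\T_+$ that is null for the singular part of $\omega_K$. Thus $\omega_K(E_0)=\gamma/2$. By the density of simple functions and inner regularity, there is a function
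\[
h=\sum_{l=1}^kc_l\one_{F_l},\qquad\|h-\one_{\T_+}f\|_1<\eta/4,
\]
where $c_l\in\C$ and the $F_l$ are pairwise disjoint compact subsets of $E_0$. Shrinking them slightly, we may assume that $m(E_0\setminus\bigcup_lF_l)>0$. By Lemma \ref{lem:density}, $\rho_K\ge1$ a.e.\ on $K$, so $\sum_l\omega_K(F_l)<\gamma/2$.

Choose pairwise disjoint open neighbourhoods of the $F_l$ in $\T_+$ whose total $\omega_K$-measure is still less than $\gamma/2$. Each $F_l$ meets only finitely many components of its neighbourhood, and it meets each of them in a compact set. We split the $F_l$ accordingly, discard null pieces, and relabel. We may then assume that $m(F_l)>0$ and $F_l\subset U_l$, where the $U_l\subset\T_+$ are open arcs with
\[
\sum_{l=1}^k\omega_K(U_l)=\frac\gamma2-2\delta,\qquad\delta>0 .
\]
Apply Lemma \ref{lem:quadrature} to each pair $F_l\subset U_l$, with $\delta/k$ in place of $\delta$, and combine the resulting measures with the coefficients $c_l$. For all large $n$, we get a complex measure $\tau_n$ supported on points $z_1,\dots,z_N$, where $N\le(\gamma/2-\delta)n$, such that
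\[
\Big|\int u\,d\tau_n-\int uh\,dm\Big|\le\frac1n\|u\|_K,\qquad u\in\LL_n .
\]
Since $\|\cdot\|_K$ is a norm on the finite-dimensional space $\LL_n$, we can choose $s_n>0$ so small that the functional
\[
\ell_n(u)=\int u\,d\tau_n-\int uh\,dm+s_n\int_0^1t^{n-1}u(t)\,dt
\]
satisfies $|\ell_n(u)|\le(2/n)\|u\|_K$. By Lemma \ref{lem:represent}, $\ell_n$ is represented by a function $v_n$ that vanishes outside $E$ and has $\|v_n\|_1\le4/n$.

Put $f_n=(h+v_n)^\sharp\in X_E$. Then $\|f_n-f\|_1\le\eta/2+8/n<\eta$ for large $n$. For $x\in\R^n$, the function $z^{-(n-1)}p_x^2$ lies in $\LL_n$, so \eqref{eq:form2} gives
\[
x^TY_nT_n[f_n]x=2\re\sum_{j=1}^N\tau_n(\{z_j\})\,z_j^{-(n-1)}p_x(z_j)^2+2s_n\int_0^1p_x(t)^2\,dt .
\]
By Lemma \ref{lem:squares}, $n^+(f_n)\ge n-N$. This proves the claim.

Now consider, for $j\ge1$, the sets
\begin{align*}
O_j&=\{f\in X_E:\ n^+(f)\ge(1-\gamma/2+\epsilon_n)n\ \text{ for some }n\ge j\},\\
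Z_j&=\{f\in X_E:\ m(E\cap\{f=0\})<1/j\}.
\end{align*}
For fixed $n$, the eigenvalues of $Y_nT_n[f]$ depend continuously on $f\in X_E$, so $O_j$ is open. It is dense by the claim, because $\epsilon_n<\delta$ eventually. Hence $-O_j$ is open and dense as well.

If $f\in Z_j$, then $m(E\cap\{|f|\le t\})<1/j$ for some $t>0$, and Chebyshev's inequality shows that a neighbourhood of $f$ lies in $Z_j$. Thus $Z_j$ is open. It is dense because $f+t\one_{E\cap\{f=0\}}\in Z_j$ for all $f\in X_E$ and $t>0$.

By Baire's theorem, $\bigcap_j(O_j\cap(-O_j)\cap Z_j)$ is a dense $G_\delta$ set. Its elements satisfy $\{f\neq0\}=E$, and they satisfy each of the two inequalities for infinitely many $n$. The remaining assertions follow from $n^+(f)+n^-(f)\le n$ and the first part.
\end{proof}

\begin{corollary}\label{cor:criterion}
For an admissible set $E$, the following are equivalent.
\begin{enumerate}
\item Every $f\in X_E$ with $\{f\ne0\}=E$ satisfies $|n^+(f)-n^-(f)|=o(n)$.
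\item $\gamma(E)=1$.
\end{enumerate}
When they hold, every such $f$ has $n^\pm(f)=n/2+o(n)$, and all but $o(n)$ eigenvalues of $T_n[|f|]^{-1}Y_nT_n[f]$ lie in any given neighbourhood of $\{-1,1\}$. They hold in particular if $E$ coincides a.e.\ with an open subset of $\T$ whose boundary is at most countable.
\end{corollary}

\begin{proof}
Only the last sentence needs an argument. If $O$ is the open set, then $K$ is its closure, and $\omega_K(K\setminus O)=0$ because $\omega_K$ has no atoms. On each closed arc $I\subset O$ we have $\omega_K|_I\le\omega_I$ by (P2), and $\omega_I$ is absolutely continuous (see \eqref{eq:arc} below). Hence $\gamma(E)=1$.
\end{proof}

The case $E=\T$ is the inertia theorem of \cite{HMS}. The second part of Theorem \ref{thm:main} shows that, even in this case, no rate of convergence is valid for all symbols.

Much more is true when the phase of $f$ is regular, whatever its modulus and zero set. The next result contains the $O(1)$ estimate of \cite{HMS} for trigonometric polynomials. Its elementary proof reduces matters to a symbol with nonnegative real part and then tests on symmetric and skew-symmetric vectors. For symbols with positive real part, compare \cite[Theorem 3.4]{Pestana}.

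\begin{theorem}\label{thm:phase}
Let $f\in L^1$ have real Fourier coefficients and not be a.e.\ zero. Suppose that $f=|f|\phi$ a.e., where $\Theta\subset\T$ is a finite, possibly empty, conjugation-invariant set and $\phi:\T\setminus\Theta\to\T$ is continuous with $\phi(\bar z)=\overline{\phi(z)}$. Suppose also that $\phi$ is Lipschitz on a left and on a right neighbourhood of each point of $\Theta$. Then $n^\pm(f)=n/2+O(1)$.
\end{theorem}

\begin{proof}
We identify $\Theta$ with a $2\pi$-periodic set of angles. On $(0,\pi)$, choose an argument $\psi_0$ of $\phi$ that is continuous off $\Theta$ and has jumps of modulus at most $\pi$. Replacing $f$ by $-f$ if necessary, we may assume that $|\psi_0(0+)|\le\pi/2$. Choose $\kappa\in\mathbb Z$ with $|\psi_0(\pi-)-\kappa\pi|\le\pi/2$, and let $\psi$ be the odd $2\pi$-periodic extension of $\psi_0(\theta)-\kappa\theta$. Then $\phi=z^\kappa e^{\ii\psi}$, the function $\psi$ is continuous off $\Theta$, and its jumps have modulus at most $\pi$. Put $D(\theta)=\min\{1,\dist(\theta,\Theta)\}$, with $D=1$ if $\Theta$ is empty.

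There is a smooth odd $2\pi$-periodic function $\chi$ with
\begin{equation}\label{eq:chi}
|\psi-\chi|\le\pi/2-D\qquad\text{off }\Theta .
\end{equation}
Near a point outside $\Theta$, a constant satisfies \eqref{eq:chi}. Near a point of $\Theta$, let $C$ be a one-sided Lipschitz constant of $\psi$ for both sides. Then \eqref{eq:chi} holds for the affine function through the midpoint of the jump whose slope is $C+1$ if the jump is nonnegative and $-(C+1)$ otherwise. Condition \eqref{eq:chi} is convex, so we can glue these local choices by a partition of unity and then take the odd part.

The smooth function $e^{-\ii\chi/2}$ has real Fourier coefficients. Correcting one of its Fourier sums by an interpolating polynomial of fixed degree, we find a Laurent polynomial $u$ with real coefficients that equals $e^{-\ii\chi/2}$ on $\Theta$ and is as close to it in $C^1$ as we wish. We may therefore assume that $u$ has no zeros on $\T$ and that $|\arg(u^2e^{\ii\chi})|\le D/2$. By \eqref{eq:chi}, the function
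\[
r=\re(z^{-\kappa}u^2f)
\]
is nonnegative, and it is positive a.e.\ on $\{f\ne0\}$.

Suppose that the exponents in $u$ have modulus at most $k$. Put $j=k+|\kappa|$, $q=z^ju$, and $d=2j+\kappa$. Then $q$ is a real polynomial of degree at most $d$, and $z^{-d}q^2=z^{-\kappa}u^2$. Let $n>d$, and let $v\in\PP_{n-d}$ be a nonzero real polynomial with $z^{n-d-1}v(1/z)=\pm v(z)$. For $p_x=qv$, formula \eqref{eq:form2} gives
\[
\pm\,x^TY_nT_n[f]x=\int r\,|v|^2\,dm>0 .
\]
For either sign, these $v$ span a space of dimension at least $\lfloor(n-d)/2\rfloor$. Hence $n^\pm(f)\ge\lfloor(n-d)/2\rfloor$.
\end{proof}

\section{Examples}

\begin{example}
Let $0<a\le\pi$ and $K=\{e^{\ii\theta}:|\theta|\le a\}$. The equilibrium measure of this arc is absolutely continuous, with the well-known density
\begin{equation}\label{eq:arc}
\rho_K(e^{\ii\theta})=\frac{\cos(\theta/2)}{\sqrt{\sin^2(a/2)-\sin^2(\theta/2)}},\qquad|\theta|<a .
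\end{equation}
If $\{f\ne0\}=K$, then \eqref{eq:known} allows an imbalance of $(1-a/\pi)n+o(n)$, whereas Theorem \ref{thm:main} gives $o(n)$.

Now remove from $K$ a closed, nowhere dense, conjugation-invariant set $Z$ of positive measure. The essential closure of $E=K\setminus Z$ is still $K$. A generic $f\in X_E$ therefore satisfies
\[
\limsup_{n\to\infty}\frac{n^+(f)-n^-(f)}{n}=\int_Z\rho_K\,dm>0 .
\]
For $a=\pi$ the right side equals $m(Z)$, and \eqref{eq:known} is attained.
\end{example}

The extremal symbols in Theorem \ref{thm:main} are only asserted to be integrable. Smoothness alone, however, does not restore the balance.

\begin{example}
\emph{For every $\delta\in(0,1)$ there is $f\in C^\infty(\T)$ with real Fourier coefficients such that $n^+(f)\ge(1-\delta)n$ for infinitely many $n$.}

Call a smooth function with real Fourier coefficients \emph{thin} if it vanishes outside a finite union $\Sigma$ of closed arcs with $m(\Sigma)<\delta$. Let $g$ be thin, with Fourier coefficients $a_k$. Let $z_1,\dots,z_{2n}$ be the solutions of $z^{2n}=-1$, and put
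\[
b_k=\frac1{2n}\sum_{l=1}^{2n}g(z_l)z_l^{-k}=\sum_{j\in\mathbb Z}(-1)^ja_{k+2nj},\qquad|k|<n .
\]
The $b_k$ are real, and $\max_{|k|<n}|b_k-a_k|$ decays faster than any power of $n$. Fix a smooth even real function $\beta$ on $\T$ that has mean one and is supported in an arc of measure less than $\delta-m(\Sigma)$. Define
\[
g_n(z)=g(z)+\beta(z^{2n})\sum_{|k|<n}\Big(b_k-a_k+\frac{e^{-n}}{n-k}\Big)z^k .
\]
Then $g_n$ is thin and $g_n\to g$ in $C^\infty(\T)$. For $|k|<n$, the $k$th Fourier coefficient of $g_n$ is $b_k+e^{-n}/(n-k)$. Pairing conjugate nodes, we get for $x\in\R^n$
\[
x^TY_nT_n[g_n]x=\frac1n\re\sum_{z_l\in\T_+}g(z_l)z_l^{-(n-1)}p_x(z_l)^2+e^{-n}\int_0^1p_x(t)^2\,dt .
\]
At most $m(\Sigma)n+O(1)$ terms of the sum are nonzero. By Lemma \ref{lem:squares}, $n^+(g_n)\ge(1-\delta)n$ for all large $n$.

Starting from $g=0$ and iterating, we obtain thin functions $g^{(j)}$ and sizes $n_1<n_2<\cdots$ such that $g^{(j)}$ satisfies the desired inequality at size $n_j$. That inequality persists on a closed ball of some radius $r_j\in(0,1]$ around $g^{(j)}$ in the uniform norm. We choose $n_{j+1}$ so large that $\|g^{(j+1)}-g^{(j)}\|_{C^j}\le2^{-j}\min_{i\le j}r_i$. The limit $f$ is smooth and lies in all of these balls, as required.
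\end{example}

\section{Conclusions}

For integrable symbols with real Fourier coefficients and a prescribed set $E=\{f\ne0\}$ of positive measure, the largest asymptotic value of $|n^+-n^-|/n$ for $Y_nT_n[f]$ is exactly $1-\gamma(E)$. The assumption that $f$ is sparsely vanishing can thus be relaxed to $\gamma(E)=1$, and no weaker assumption on the zero set suffices.

This also bears on preconditioned MINRES. If $\gamma(E)=1$, the preconditioner $T_n[|f|]$ sends all but $o(n)$ eigenvalues into two clusters at $\pm1$ of asymptotically equal size, even when $f$ vanishes on a large set. If $\gamma(E)<1$, then for a generic $f\in X_E$ no positive definite preconditioner can do so, since such a preconditioner preserves the inertia.

\begin{thebibliography}{99}

\bibitem{Avram} F. Avram, On bilinear forms in Gaussian random variables and Toeplitz matrices, Probab. Theory Related Fields 79 (1988) 37--45.

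\bibitem{BEGMSV} G. Barbarino, S.-E. Ekstr\"om, C. Garoni, D. Meadon, S. Serra-Capizzano, P. Vassalos, Spectral properties of flipped Toeplitz matrices, arXiv:2312.06170.

\bibitem{FFHMS} P. Ferrari, I. Furci, S. Hon, M. A. Mursaleen, S. Serra-Capizzano, The eigenvalue distribution of special 2-by-2 block matrix-sequences with applications to the case of symmetrized Toeplitz structures, SIAM J. Matrix Anal. Appl. 40 (2019) 1066--1086.

\bibitem{Gantmacher} F. R. Gantmacher, The Theory of Matrices, Vol. 2, Chelsea, New York, 1959.

\bibitem{GL} A. A. Gonchar, G. L\'opez Lagomasino, On Markov's theorem for multipoint Pad\'e approximants, Math. USSR-Sb. 34 (1978) 449--459.

\bibitem{GS} U. Grenander, G. Szeg\H{o}, Toeplitz Forms and Their Applications, second ed., Chelsea, New York, 1984.

\bibitem{HMS} S. Hon, M. A. Mursaleen, S. Serra-Capizzano, A note on the spectral distribution of symmetrized Toeplitz sequences, Linear Algebra Appl. 579 (2019) 32--50; numbering as in arXiv:1810.02807.

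\bibitem{MN} A. M\'at\'e, P. Nevai, Bernstein's inequality in $L^p$ for $0<p<1$ and $(C,1)$ bounds for orthogonal polynomials, Ann. of Math. 111 (1980) 145--154.

\bibitem{MP} M. Mazza, J. Pestana, Spectral properties of flipped Toeplitz matrices and related preconditioning, BIT 59 (2019) 463--482.

\bibitem{MP2} M. Mazza, J. Pestana, The asymptotic spectrum of flipped multilevel Toeplitz matrices and of certain preconditionings, SIAM J. Matrix Anal. Appl. 42 (2021) 1319--1336.

\bibitem{Parter} S. V. Parter, On the distribution of the singular values of Toeplitz matrices, Linear Algebra Appl. 80 (1986) 115--130.

\bibitem{Pestana} J. Pestana, Preconditioners for symmetrized Toeplitz and multilevel Toeplitz matrices, SIAM J. Matrix Anal. Appl. 40 (2019) 870--887; numbering as in arXiv:1812.02479.

\bibitem{PW} J. Pestana, A. J. Wathen, A preconditioned MINRES method for nonsymmetric Toeplitz matrices, SIAM J. Matrix Anal. Appl. 36 (2015) 273--288.

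\bibitem{Ransford} T. Ransford, Potential Theory in the Complex Plane, Cambridge University Press, Cambridge, 1995.

\bibitem{SaT} E. B. Saff, V. Totik, Logarithmic Potentials with External Fields, Springer, Berlin, 1997.

\bibitem{Simon} B. Simon, Weak convergence of CD kernels and applications, Duke Math. J. 146 (2009) 305--330; numbering as in arXiv:0707.2578.

\bibitem{StT} H. Stahl, V. Totik, General Orthogonal Polynomials, Cambridge University Press, Cambridge, 1992.

\bibitem{Tilli} P. Tilli, A note on the spectral distribution of Toeplitz matrices, Linear Multilinear Algebra 45 (1998) 147--159.

\bibitem{Totik} V. Totik, Asymptotics for Christoffel functions for general measures on the real line, J. Anal. Math. 81 (2000) 283--303.

\bibitem{TU} V. Totik, J. L. Ullman, Local asymptotic distribution of zeros of orthogonal polynomials, Trans. Amer. Math. Soc. 341 (1994) 881--894.

\bibitem{TZ} E. E. Tyrtyshnikov, N. L. Zamarashkin, Spectra of multilevel Toeplitz matrices: advanced theory via simple matrix relationships, Linear Algebra Appl. 270 (1998) 15--27.

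\end{thebibliography}

\end{document}
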